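# The Sample Complexity of Coupon Design in Second-Price Auctions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shen, Tang, Wang, Xu and Yang proposed learning coupons for second-price auctions as a norm-bounded linear function of advertiser features. We determine, up to logarithmic factors, how many past auctions are needed to come within ε of the revenue of the best such policy. We assume n ≥ 3 bidders, possibly correlated values in [0,1], features of norm at most 1, and a benchmark with weight norm at most Λ and coupons in [0,1].

Firstly, we prove lower bounds. In high dimension, a learner that outputs a linear policy needs Ω(Λ²/ε⁴) samples, and a learner that outputs any coupon policy needs Ω(Λ² min{n, 1/ε}/ε³). Secondly, we give a counterexample to the calibration theorem for the original surrogate loss, and we construct a surrogate that has a valid guarantee. Finally, we match the lower bounds in every dimension d ≥ 2, with no restriction on running time. We also show that Õ(Λ²/ε³) samples suffice if the platform may change the allocation rule.

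## KEYWORDS

Coupon; Second-price auction; Sample complexity; Surrogate loss

## 1 INTRODUCTION

A coupon is a discount that an advertiser receives upon winning an auction. An advertiser who holds one raises her bid by its amount, and this can raise the price paid by a stronger rival. Shen et al. [10] introduced coupons as a revenue tool for second-price auctions. They emphasize that the tool is decentralized: advertisers choose to use their coupons, and the highest bid still wins.

To choose coupons from features, they train a norm-bounded linear predictor on a smoothed loss adapted from work on reserve prices [8]. Their analysis does not say how much data this takes. It also leaves open whether a better loss, or a nonlinear coupon rule, could manage with less.

The difficulty comes from estimation error. A seller who is unsure of a reserve price can lower it slightly and be safe. Coupons act only through their differences, so changing one coupon narrows some gaps and widens others. To be safe, the seller must narrow every gap, and these corrections add up across bidders. We show that no coupon rule avoids this accumulation.

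Our contributions are the following. Values and benchmark coupons lie in [0,1], and values may be correlated.

- For n ≥ 3 bidders and dimension d ≥ Λ²/ε⁴, we prove that the number of samples needed for regret ε is, up to logarithmic factors:

| The learner outputs | Samples |
|---|---|
| a linear coupon policy, as in [10] | Λ²/ε⁴ |
| any coupon policy | Λ² min{n, 1/ε}/ε³ |
| any truthful auction | Λ²/ε³ |

- The first two lower bounds hold even when some linear policy collects the highest value in every auction. The last two rows show that using only coupons costs a factor of about min{n, 1/ε} in data. Theorem 2.1 gives the answer for every d ≥ 2.
- We show that Theorem 5.2 of [10] is false as stated. However small the smoothing parameter is, the minimizer of that surrogate can lose a constant amount of revenue.
- We give a replacement surrogate that is still a difference of convex (DC) functions. It yields the upper bounds in the first two rows.

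### 1.1 Additional related works

The lower bound in [10] is computational: coupon optimization without features is NP-complete. A sequel treats VCG auctions [11]. We know of no earlier lower bound on the sample complexity of coupon policies.

Two earlier upper bounds are closest to ours. Revenue is piecewise linear in the weights, so the theory of Balcan, Sandholm and Vitercik [2] gives Õ(d/ε²) samples. Our bound matches this for d ≤ Λ² and improves it polynomially as d grows beyond Λ². Medina and Mohri [8] prove calibration and margin bounds for a single reserve price, where revenue only jumps downward. Revenue as a function of one coupon jumps in both directions.

We use several known ideas. Scaling prices down to absorb errors is usually credited to Nisan; see [1]. Huang and Gupta [6] build DC surrogates from finite differences of an optimal value function. They perturb in the direction of the outcome and assume a smooth density, whereas we perturb along the coupon vector and need no density. Our upper bounds use localization [3], chaining, which was applied to reserve prices in [4], and the covering argument of Zhang [13]. Our lower bounds use the classical device of unseen labels [5]. Proposition 3.3 is a standard combination of two-point pricing instances, as in [7], with Assouad's method [12].

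## 2 PRELIMINARIES

### 2.1 Second-price auction with coupons

There are $n$ bidders with values $v\in[0,1]^n$ and coupons $c\in\mathbb R_{\ge0}^n$. Bidding $v_i+c_i$ is a dominant strategy [10, Theorem 3.1]. The highest bid wins. As in [10], ties go to the smallest coupon, and we break remaining ties by index.

Write $\operatorname{top}(c)$ and $\operatorname{sec}(c)$ for the largest and second largest entries of $v+c$. If bidder $i$ wins, the revenue is

$$Rev(c)=Rev(v;c)=\operatorname{sec}(c)-c_i\le v_i. \tag{1}$$

### 2.2 Learning formulation

Each bidder has a feature vector in a known subset $\mathcal X$ of the Euclidean unit ball of $\mathbb R^d$. The benchmark consists of the linear policies

$$h_w(x)=(w\cdot x_1,\dots,w\cdot x_n),\qquad w\in W=\{w:\|w\|_2\le\Lambda,\ \ 0\le w\cdot\xi\le1\ \ \forall\xi\in\mathcal X\}.$$

This is the class of [10, Section 5], with coupons capped at the largest possible value. For a distribution $\mathcal D$ on $\mathcal X^n\times[0,1]^n$, let

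$$\mathrm{OPT}=\sup_{w\in W}\mathbb E\,Rev(v;h_w(x)).$$

A learner, possibly randomized, sees $T$ independent samples from $\mathcal D$ and assigns an auction to every feature profile $x$. Its *regret* is OPT minus its expected revenue on a fresh sample. We consider three kinds of learners, each more general than the one before.

*The linear case.* The output is a policy $h_w$ with $w\in W$.

*The coupon case.* The output is any coupon policy $h:\mathcal X^n\to\mathbb R^n_{\ge0}$.

*The truthful case.* For each $x$, the output is any single-item auction that is dominant-strategy truthful and individually rational, in expectation over its own coins.

The *sample complexity* is the least $T$ such that, for every $\mathcal X$, some learner of the given kind has regret at most $\varepsilon$ for all $\mathcal D$.

**Theorem 2.1.** *Let $n\ge3$, $d\ge2$, $\Lambda\ge1$ and $0<\varepsilon\le2^{-10}$. Put $\kappa=1/\varepsilon$ in the linear case, $\kappa=\min\{n,1/\varepsilon\}$ in the coupon case, and $\kappa=1$ in the truthful case. Let*

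$$B=\frac1{\varepsilon^2}\min\Big\{d,\ \Lambda\sqrt d,\ \frac{\Lambda^2\kappa}{\varepsilon}\Big\}.$$

*In each case the sample complexity is $\Omega(B)$ and $O\big(B\log^4(n\Lambda/\varepsilon)\big)$, with absolute constants.*

Section 3 proves the lower bounds. Sections 4 and 5 prove the upper bounds.

## 3 HARDNESS RESULTS

Every construction hides a uniformly random $\sigma\in\{\pm1\}^N$ in the weights

$$w_\sigma=\tfrac12e_0+2\delta\sum_{k=1}^N\sigma_ke_k,\qquad N\le\min\Big\{d-1,\frac{\Lambda^2}{8\delta^2}\Big\}, \tag{2}$$

where $e_0,\dots,e_N$ are orthonormal. Then $\|w_\sigma\|_2^2\le\frac14+\frac{\Lambda^2}2\le\Lambda^2$. We take $\mathcal X$ to be the finite set of features used in the construction. All of them receive coupons in $[0,1]$, so $w_\sigma\in W$. It suffices to show that the regret, averaged over $\sigma$, exceeds $\varepsilon$.

**Theorem 3.1.** *Let $\Lambda\ge1$, and let $m\ge1$ be a power of two with $m\le\min\{1/(1024\varepsilon),\ \varepsilon\sqrt d/\Lambda\}$. Regret at most $\varepsilon$ requires more than $2^{-19}\Lambda^2m/\varepsilon^3$ samples*

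*(a) in the coupon case, if $n\ge2m+1$;*

*(b) in the linear case, if $n\ge2$.*

*Both bounds hold on distributions for which a benchmark policy earns $\max_iv_i$ in every auction.*

In both parts we set

$$\delta=\frac{8\varepsilon}m,\qquad q=16m\delta=128\varepsilon,\qquad K=\Big\lfloor\frac{\Lambda^2m}{512\varepsilon^2}\Big\rfloor,\qquad N=Km.$$

Then $N\le\Lambda^2/(8\delta^2)\le d/512$, so (2) holds. Also $mq\le1/8$ and $\delta\le1/(16m)$. Suppose that $T\le2^{-19}\Lambda^2m/\varepsilon^3$. Since $K\ge\Lambda^2m/(1024\varepsilon^2)$, we have

$$2qT/K\le1/2. \tag{3}$$

Call $\max_iv_i-Rev(v;c)$ the *shortfall*. It is nonnegative by (1). The policy $h_{w_\sigma}$ will have no shortfall, so the learner's regret equals its expected shortfall.

### 3.1 The coupon case

*The idea is to arrange the bidders on a ladder of coupons whose odd rungs are uncertain.* Protecting an uncertain rung requires moving its two neighbors closer together. Auctions between rungs at every scale then prevent the learner from recovering the lost height.

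**Features.** Use bidders $0,\dots,2m$. Any further bidders have feature $0$ and value $0$. Index the $N$ hidden signs by pairs $(k,j)$ with $1\le k\le K$ and $1\le j\le m$.

A context $k$ is drawn uniformly. Bidder $i$ has feature $\frac{i}{4m}e_0$, to which we add $\frac12e_{k,j}$ if $i=2j-1$. In context $k$, the coupons of $h_{w_\sigma}$ are therefore

$$c^*_{2j}=\frac{2j}{8m},\qquad c^*_{2j-1}=\frac{2j-1}{8m}+\delta\sigma_{k,j}.$$

They increase from $0$ to $1/4$ in steps of at least $1/(16m)$.

**Values.** For an interval $I=[i,j]$ of length $|I|=j-i>0$, the *duel on $I$ at level $\beta\in\{\frac12,1\}$* is the profile with

$$v_i=\beta-c_i^*,\qquad v_j=\beta-c_j^*,$$

and all other values zero. Under $c^*$ both duelists bid $\beta$, and everyone else bids at most $1/4$. Bidder $i$ wins and pays $v_i$, so there is no shortfall.

Repeatedly halving the *root* $[0,2m]$ down to length 1 gives $4m-1$ dyadic intervals. For each dyadic interval other than the root, its duel at level $1$ occurs with probability $q$. The remaining probability, which is at least $1/2$, is split equally between the two duels on the root.

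**The cost of a coupon vector.** Fix a context and an arbitrary coupon vector $c$. Call $I=[i,j]$ *stretched* if $c_j-c_i>c_j^*-c_i^*$. In that event bidder $i$ loses the duel on $I$, so by (1) the shortfall is at least $v_i-v_j\ge|I|/(16m)$. Multiplying by $q$ gives the following fact.

> (S) A stretched dyadic interval $I$ other than the root contributes at least $\delta|I|$ to the expected shortfall in this context.

Put $u_i=c_i-i/(8m)$. A dyadic interval $I=[i,j]$ of length at least 2 has even endpoints. Hence it is stretched exactly when its *slack* $\Delta(I)=u_i-u_j$ is negative. Call the dyadic intervals of length 2 *cells*, and call a cell *compressed* if its slack is at least $2\delta$. These notions do not depend on $\sigma$.

**Lemma 3.2.** *If $\nu$ cells are compressed, then the duels on intervals of length at least 2 contribute at least $\delta\nu/2$ to the expected shortfall in this context.*

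*Proof.* Let $s_0$ be the contribution of the two root duels, and let $s_1$ be that of the other duels of length at least 2. Write $\Delta_0$ for the slack of the root. Let $M$ be the largest value of $c_i-c_0$ over all bidders $i\notin\{0,2m\}$.

If $M>1/2$, bidder $0$ loses the root duel at level $1/2$, and its shortfall is at least $1/4$. If $M\le1/2$, consider the root duel at level 1. Either bidder $0$ loses, with shortfall at least $1/4$, or she pays $\max\{M,1-\Delta_0\}$. In all cases

$$s_0\ge\tfrac14\min\{\tfrac14,\Delta_0^+\}. \tag{4}$$

Next we claim that, for every dyadic $I$ with $|I|\ge2$,

$$\Delta(I)^++2\delta\sum_J|J|\ \ge\ 2\delta\cdot\#\{\text{compressed cells in }I\}, \tag{5}$$

where $J$ ranges over the stretched dyadic proper subintervals of $I$ with $|J|\ge2$. We use induction on $|I|$. The claim is clear for a cell. For a longer interval, suppose first that one half $J$ is stretched. Its term $2\delta|J|$ alone suffices, because $I$ contains $|J|$ cells. Otherwise both halves have nonnegative slack. Their slacks add up to $\Delta(I)$, so adding their two inequalities proves (5).

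Apply (5) to the root and use (S). This gives $\Delta_0^++2s_1\ge2\delta\nu$. Since $2\delta\nu\le16\varepsilon\le1/4$, inequality (4) now gives $4s_0+2s_1\ge2\delta\nu$. □

*Proof of Theorem 3.1(a).* Generate each sample by first drawing its label, namely the context, interval and level. The labels are independent of $\sigma$. Call cell $j$ of context $k$ *seen* if the sample contains a duel on one of its two halves in that context. By (3), each cell is unseen with probability at least $1/2$.

Only those two duels depend on $\sigma_{k,j}$. Condition on the labels, the signs of the seen cells and the learner's coins. The output is now fixed, while the signs of unseen cells remain uniform.

Consider an unseen cell $[2j-2,2j]$ that is not compressed. At least one of $u_{2j-2}-u_{2j-1}$ and $u_{2j-1}-u_{2j}$ is smaller than $\delta$. In the first case, the left half is stretched when $\sigma_{k,j}=-1$. In the second case, the right half is stretched when $\sigma_{k,j}=1$. By (S), the two halves contribute at least $\delta/2$ in expectation.

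These duels have length 1, so their contribution adds to that of Lemma 3.2. The expected shortfall in a context is therefore at least $\delta/2$ times its number of unseen cells. Removing the conditioning, the regret is at least $\delta m/4=2\varepsilon$. □

### 3.2 The linear case

Linearity ties small coupons to large ones, so it does the work of the ladder.

*Proof of Theorem 3.1(b).* Bidder 1 has feature $0$. All other bidders have value $0$ and share a random feature $\xi$. For each $1\le k\le N$, each of the two features

$$\xi_k^\pm=\frac1{4m}e_0\pm\frac12e_k$$

has probability $q/K$. The remaining probability, at least $3/4$, goes to $\xi_0=e_0/2$.

Set $v_1=w_\sigma\cdot\xi$. This equals $1/4$ at $\xi_0$ and $\frac1{8m}\pm\delta\sigma_k$ at $\xi_k^\pm$. The policy $h_w$ earns $w\cdot\xi$ if this is at most $v_1$, and it earns at most $0$ otherwise. Thus $h_{w_\sigma}$ has no shortfall.

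Let $U$ be the number of indices $k$ for which neither $\xi_k^+$ nor $\xi_k^-$ is sampled. By (3), $\mathbb EU\ge N/2$. Condition on the sample and on the output $w$.

If $w\cdot e_0\le\frac12-4m\delta$, the feature $\xi_0$ contributes a shortfall of at least $m\delta\ge\delta U/(2K)$.

Otherwise, for every $k$, one of $w\cdot\xi_k^\pm$ exceeds $\frac1{8m}-\delta$. If $k$ is unseen, this price exceeds $v_1$ with probability at least $1/2$ over $\sigma_k$. Each unseen $k$ then contributes at least $\frac qK\cdot\frac12\cdot\frac1{16m}=\frac{\delta}{2K}$.

In both cases the conditional regret is at least $\delta U/(2K)$. Hence the regret is at least $\delta m/4=2\varepsilon$. □

This proof allows any output $w\in\mathbb R^d$, with negative coupons replaced by zero. It therefore applies to Algorithm 3 of [10], whatever loss or optimizer is used to fit the weights.

### 3.3 The remaining range

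**Proposition 3.3.** *Under the assumptions of Theorem 2.1, the truthful case requires $\Omega(\varepsilon^{-2}\min\{d,\Lambda\sqrt d,\Lambda^2/\varepsilon\})$ samples.*

*Proof.* Put $\eta=8\varepsilon$, and let $\delta$ be the point of $[\eta,1/32]$ closest to $\Lambda/\sqrt d$. Take the largest integer $N$ allowed by (2). Then $N\ge\min\{d,\Lambda^2/\delta^2\}/16$. Checking the three possible positions of $\Lambda/\sqrt d$ gives

$$N\delta=\Omega(\min\{d,\Lambda\sqrt d,\Lambda^2/\varepsilon\}).$$

Draw $k\in\{1,\dots,N\}$ uniformly. Bidder 1 has feature $0$. The other bidders have value $0$ and feature $(e_0+e_k)/2$. Write $p_\pm=\frac14\pm\delta$. Let $v_1=p_-$ with probability

$$q_k=(2\delta-\sigma_k\eta)/p_+\in[2\delta,3/8],$$

and let $v_1=p_+$ otherwise. Posting the price $p_-$ earns $p_-$, and posting $p_+$ earns $p_-+\sigma_k\eta$. Since $n\ge3$, the policy $h_{w_\sigma}$ earns exactly the better of these amounts.

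Take any truthful auction for context $k$, and let $\alpha$ be the probability that it serves bidder 1 at value $p_-$. By individual rationality, the other bidders pay at most $0$ and the low type pays at most $\alpha p_-$. By truthfulness, the high type pays at most $\alpha p_-+(1-\alpha)p_+$. The revenue is thus at most $p_-+(1-\alpha)\sigma_k\eta$. So the regret in this context is at least $\eta\alpha$ if $\sigma_k=1$, and at least $\eta(1-\alpha)$ if $\sigma_k=-1$.

Bernoulli laws with means $s,s'$ have Kullback–Leibler divergence at most $(s-s')^2/(s'(1-s'))$. Hence two sample laws that differ only in $\sigma_k$ have divergence at most $64T\eta^2/(N\delta)$. If $T\le N\delta/(128\eta^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. Then

$$\mathbb E[\alpha\mid\sigma_k=1]+\mathbb E[1-\alpha\mid\sigma_k=-1]\ge\tfrac12,$$

and the regret is at least $\eta/4=2\varepsilon$. □

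*Proof of the lower bounds in Theorem 2.1.* Let $\mu=\min\{\kappa,\varepsilon\sqrt d/\Lambda\}$, so that $B\le\Lambda^2\mu/\varepsilon^3$. If $\mu<1024$, Proposition 3.3 gives $\Omega(B)$ for all three kinds of learners. Otherwise we are in the linear or the coupon case. Apply Theorem 3.1 with $m$ the largest power of two not exceeding $\mu/1024$. □

## 4 THE LOSS FUNCTION

### 4.1 A counterexample for the original surrogate

Fix all coupons except the coupon $y$ of one bidder. Revenue can jump at the point $y_0>0$ where she ties the best rival bid. In terms of revenue, the surrogate of [10] replaces the graph by its chord. The chord is taken over $[y_0,(1+\gamma)y_0]$ for a downward jump and over $[(1-\gamma)y_0,y_0]$ for an upward jump.

Theorem 5.2 of [10] concerns closed convex hypothesis sets that contain $0$. It asserts that, at the surrogate's optimum, the expected surrogate and the expected revenue differ by $O(\gamma)Z$. Here $Z$ is the largest distance between the bidder's value and the best rival bid. Regret $O(\gamma)Z$ is then deduced.

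The next example refutes both statements. Dividing all values and coupons by 4 puts the values in $[0,1]$.

**Proposition 4.1.** *For every $0<\gamma\le1/20$, there is an instance with three bidders, no features, hypothesis set $\{y\ge0\}$ and $Z=1+\gamma^2$ with the following property. At every optimum of the surrogate of [10], the surrogate overstates expected revenue by at least $3/10$, and the regret is at least $4/15$.*

*Proof.* Put $\tau=\gamma^2$, let the coupons be $(y,0,2)$, and take three equally likely profiles.

| Values | Revenue before the jump | Revenue after the jump |
|---|---|---|
| $(3,4,0)$ | $3+y$ for $y\le1$ | $4-y$ |
| $(4,0,3+\tau)$ | $2+y$ for $y<1+\tau$ | $5+\tau-y$ |
| $(3,3.9,0)$ | $3+y$ for $y\le0.9$ | $3.9-y$ |

On $[0,0.9]$, the three revenues and the three surrogates both sum to $8+3y$, whose maximum is $10.7$. On $(0.9,1]$, $(1,1+\tau)$ and $[1+\tau,\infty)$, the revenues sum to $8.9+y$, $9.9-y$ and $12.9+\tau-3y$ respectively. Each of these is at most $9.9$.

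The point $y=1$ lies in the chord interval of the second profile, and that chord has slope at most $1+1/\gamma$. So at $y=1$ the surrogates sum to at least

$$4+\big(4-\tau(1+1/\gamma)\big)+2.9\ge10.8.$$

Every surrogate optimum therefore has $y>0.9$. Dividing the sums by three finishes the proof. □

The surrogate counts the favorable side of two jumps, although no single coupon obtains both.

### 4.2 A surrogate for all coupons at once

To avoid this, we smooth every jump along one common direction, the ray toward zero coupons. For $c\in[0,1]^n$ and $0<t\le1$, define the surrogate revenue

$$f^t(c)=\operatorname{sec}(c)-\frac{\operatorname{top}(c)-\operatorname{top}((1-t)c)}t. \tag{6}$$

As with $Rev$, we suppress the dependence on $v$. The function $f^t$ is DC, because $\operatorname{top}$ and $\operatorname{top}+\operatorname{sec}$ are convex.

**Lemma 4.2.** *The function $f^t(c)$ is nondecreasing in $t$ and is $(2/t)$-Lipschitz in $c$ for the maximum norm. Moreover,*

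$$Rev(c)\le f^t(c)\le Rev((1-t)c)+t. \tag{7}$$

*Proof.* Monotonicity follows from the convexity of $s\mapsto\operatorname{top}(sc)$. The Lipschitz constant is at most $1+\frac1t+\frac{1-t}t=\frac2t$.

Let bidder $i$ win under $c$, and let bidder $j$ win under $(1-t)c$. Then

$$\operatorname{top}((1-t)c)\ge\operatorname{top}(c)-tc_i,\qquad\operatorname{top}(c)\ge\operatorname{top}((1-t)c)+tc_j.$$

So the quotient in (6) lies in $[c_j,c_i]$, which gives the first inequality of (7). The second follows from $\operatorname{sec}(c)\le\operatorname{sec}((1-t)c)+t$ and $c_j\ge(1-t)c_j$. □

Inequality (7) supplies the missing guarantee. If $h$ maximizes $\mathbb Ef^\gamma$ over any class of $[0,1]^n$-valued policies, then the revenue of $(1-\gamma)h$ is at least that of every policy in the class, minus $\gamma$.

## 5 THE LEARNING ALGORITHM

### 5.1 A common framework

Let $\gamma=2^{-L}$ with $L\ge1$, and let $\delta_*\in[\gamma^2,\gamma]$ be a power of $1/2$. For each case we will specify a parameter set $\Theta$, a score $f_\theta(x,v)$, and an auction $\mathcal M_\theta$ with revenue $r_\theta(x,v)$. Scores and revenues will be bounded by an absolute constant.

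> **Algorithm 1** Score maximization with repair
>
> 1: Find $\hat\theta\in\Theta$ whose average score on the sample is within $\gamma$ of the supremum.
>
> 2: Return $\mathcal M_{\hat\theta}$.

Line 1 is a nonconvex problem, and we do not bound its running time.

For a sufficiently large absolute constant $C\ge4$, put

$$H(\delta)=C\min\Big\{d,\frac{\Lambda^2}{\delta^2}\Big\}\ln\frac{nT\Lambda}\gamma,\qquad Q=\min\Big\{d,\Lambda\sqrt d,\frac{\Lambda^2}{\delta_*}\Big\}.$$

For $\delta\in[\delta_*,1]$ we have $\delta H(\delta)\le CQ\ln(nT\Lambda/\gamma)$.

Fix a list of $2T$ points $(x,v)$. Write $PF$ for the average of a function $F$ over the list, and define

$$\operatorname{gap}(\theta)=\sup_{\theta'}Pf_{\theta'}-Pf_\theta.$$

A *$\delta$-cover* of a policy class is a subclass that approximates each of its policies within $\delta$, for every bidder at every listed point.

**Lemma 5.1** (cf. [13]). *For $\delta\in[\gamma^2/2,1]$, the class $\{h_w:w\in W\}$ has a $\delta$-cover whose size has logarithm $O(\min\{d,\Lambda^2/\delta^2\}\ln(nT\Lambda/\gamma))$.*

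*Proof.* A maximal $\delta$-separated subset of $W$ gives a cover of size at most $(1+2\Lambda/\delta)^d$.

For the other bound, fix $w$ and start from $u=0$. While some listed feature $\xi$ has $|(w-u)\cdot\xi|>\delta/2$, add $\pm\frac\delta2\xi$ to $u$, with the sign of $(w-u)\cdot\xi$. Each step lowers $\|w-u\|_2^2$ by at least $\delta^2/4$. So at most $(4nT+1)^{4\Lambda^2/\delta^2}$ final vectors can occur. Keep one $w\in W$ for each of them. □

We will verify two conditions for every list.

**(A)** For each power of $1/2$, say $\delta$, in $[\delta_*,1]$, there is a family of at most $e^{H(\delta)}$ functions such that every $\theta$ has a member $F$ with
$$P(F-f_\theta)^2=O\big(\delta(L+\operatorname{gap}(\theta)/\gamma)\big).$$

**(B)** There is a set $\Theta'\subseteq\Theta$ of size at most $e^{H(\delta_*)}$ such that every $\theta$ has a $\theta'\in\Theta'$ satisfying, at all listed points,
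$$f_\theta-O(\gamma)\le f_{\theta'}\le r_\theta+O(\gamma).$$

**Lemma 5.2.** *Suppose (A) and (B) hold. For some $T=O(Q\gamma^{-2}\log^4(n\Lambda/\gamma))$, the expected revenue of Algorithm 1 is at least $\sup_\theta\mathbb Ef_\theta-O(\gamma)$.*

*Proof.* Since $Q\le\Lambda^2/\gamma^2$, we can choose $T$ of the stated order with

$$T\ge C'QL^3\gamma^{-2}\ln(nT\Lambda/\gamma),$$

where $C'$ is a large absolute constant.

Draw $T$ pairs of independent samples. A fair coin for each pair sends one point to the training set $S$ and the other to a test set $S'$. Condition on the pairs, which form our list. Writing $P_S$ and $P_{S'}$ for the two averages, put

$$\operatorname{dev}(F)=P_SF-PF=PF-P_{S'}F.$$

This is a sum of independent signs whose squared coefficients total at most $PF^2/T$. Hoeffding's inequality gives

$$\Pr\Big[|\operatorname{dev}(F)|>\sqrt{2u\,PF^2/T}\Big]\le2e^{-u}. \tag{8}$$

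Add to $\Theta'$ a parameter $\theta^\circ$ with gap at most $\gamma$. For each $\theta\in\Theta'$, consider the sequence that starts at $0$, passes through the approximations in (A) for $\delta=1,\frac12,\dots,\delta_*$, and ends at $f_\theta$. It has at most $2L+2$ increments. Assign to each increment the scale of its endpoint, and to the last one the scale $\delta_*$.

At each position in the sequence, with scale $\delta$, at most $2e^{2H(\delta)}$ different increments occur as $\theta$ varies. By (A) and the boundedness of scores, the increment belonging to $\theta$ has mean square $O(\delta(L+\operatorname{gap}(\theta)/\gamma))$.

Apply (8) to each increment with $u=4H(\delta)$. The total failure probability is at most $4(2L+2)e^{-2H(1)}\le\gamma$. Outside the failure event, every $\theta\in\Theta'$ satisfies

$$|\operatorname{dev}(f_\theta)|\le O(L)\sqrt{\frac{Q\ln(nT\Lambda/\gamma)\,(L+\operatorname{gap}(\theta)/\gamma)}T}\le\frac{\gamma+\operatorname{gap}(\theta)}2. \tag{9}$$

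Let $V=\sup_\theta Pf_\theta$. By (9), $P_Sf_{\theta^\circ}\ge V-2\gamma$, and so $P_Sf_{\hat\theta}\ge V-3\gamma$. Let $\theta'$ correspond to $\hat\theta$ in (B). Then

$$V-O(\gamma)\le P_Sf_{\theta'}\le V+\frac{\gamma-\operatorname{gap}(\theta')}2.$$

Hence $\operatorname{gap}(\theta')=O(\gamma)$. Using (B) and (9) again,

$$P_{S'}r_{\hat\theta}\ge P_{S'}f_{\theta'}-O(\gamma)\ge V-O(\gamma).$$

The failure event costs $O(\gamma)$ in expectation. Finally, remove the conditioning. The set $S'$ is independent of $S$, and $V\ge Pf_\theta$ for every fixed $\theta$, so the claim follows. □

The next lemma verifies (A) for the surrogate (6). *A policy that cannot be improved much by scaling has little probability mass near large jumps.*

**Lemma 5.3.** *Let $\{g_\theta\}$ be a class of $[0,1]^n$-valued policies that is closed under multiplication by scalars in $[0,1]$. Suppose it has $\delta$-covers of size at most $e^{H(\delta)}$ for all $\delta\in[\delta_*,1]$. Then the scores $f_\theta=f^\gamma(g_\theta)$ satisfy (A).*

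*Proof.* Let $g=g_\theta$, and let $\tilde g$ be its approximation in the $\delta$-cover. With $t$ ranging over $\{\gamma,2\gamma,4\gamma,\dots,1\}$, define

$$F=\min_t\Big(f^t(\tilde g)+\frac{2\delta}t\Big),\qquad Z_t=f^t(g)-f^\gamma(g)\ge0.$$

The function $F$ depends only on $\tilde g$. By Lemma 4.2, at each listed point and for every $t$,

$$0\le F-f_\theta\le Z_t+4\delta/t. \tag{10}$$

By (7), $f^t(g)\le f^\gamma((1-t)g)+t$. Since $(1-t)g$ belongs to the class,

$$PZ_t\le t+\operatorname{gap}(\theta). \tag{11}$$

Fix a listed point. If $Z_t\le\delta/t$ for all $t$, then (10) at $t=1$ gives $F-f_\theta\le5\delta$. Otherwise take the smallest $t$ with $Z_t>\delta/t$. It exceeds $\gamma$, because $Z_\gamma=0$. Applying (10) at $t/2$ gives $F-f_\theta\le10\delta/t$, and therefore $(F-f_\theta)^2\le100\delta Z_t/t$. In both cases

$$(F-f_\theta)^2\le25\delta+100\delta\sum_{t>\gamma}Z_t/t.$$

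Average over the list, and use (11) together with $\sum_{t>\gamma}1/t\le1/\gamma$. The result is at most $125\delta(L+\operatorname{gap}(\theta)/\gamma)$. □

### 5.2 Solution for the linear case

Take $\Theta=W$, $\delta_*=\gamma^2$ and $f_w=f^\gamma(h_w)$. The auction $\mathcal M_w$ uses the linear policy $h_{(1-\gamma)w}$.

Lemmas 5.1 and 5.3 give (A). For (B), let $\Theta'$ be a $\delta_*$-cover. If $w'$ approximates $w$, Lemma 4.2 gives

$$f_w-2\gamma\le f_{w'}\le f_w+2\gamma\le r_w+3\gamma.$$

### 5.3 Solution for the coupon case

If $n>1/\gamma$, we use the linear learner. Assume therefore that $n\le1/\gamma$, and let $\delta_*$ be the largest power of $1/2$ not exceeding $\gamma/n$.

With few bidders, it is cheap to narrow every gap by a fixed amount $a\ge0$. Given $c\in[0,1]^n$, order the bidders so that $c_1\le\dots\le c_n$, and define

$$(\Pi_ac)_i=\max_{j\le i}\big(c_j-(j-1)a\big).$$

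Equal coupons receive equal images, so the choice of order does not matter.

**Lemma 5.4.** *The maps $\Pi_a$ send $[0,1]^n$ to itself and have the following properties.*

*(i) In the maximum norm, $\Pi_ac$ is 1-Lipschitz in $c$ and $n$-Lipschitz in $a$.*

*(ii) We have $\Pi_a\Pi_b=\Pi_{a+b}$ and $s\Pi_ac=\Pi_{sa}(sc)$ for $s\in[0,1]$. Also $\Pi_a=\Pi_1$ for $a\ge1$.*

*(iii) If $\|c-\tilde c\|_\infty\le a/2$, then $Rev(\Pi_a\tilde c)\ge Rev(c)-na$ for all $v$.*

*Proof.* The image $(\Pi_ac)_i$ lies between $c_1$ and $c_i$. Property (i) is clear on each closed region where the order is fixed, and every segment splits into finitely many pieces lying in such regions. The map preserves the order of the coupons, so (ii) follows by substituting in the definition.

For (iii), order the bidders by $\tilde c$ and put $y=\Pi_a\tilde c$. Suppose $y_j>y_i$. Then the maximum defining $y_j$ is attained at an index larger than $i$, so $y_j\le\tilde c_j-ia$. Since $y_i\ge\tilde c_i-(i-1)a$, we get

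$$y_j-y_i\le\tilde c_j-\tilde c_i-a\le c_j-c_i. \tag{12}$$

Now let $i$ win under $c$, and let $j$ win under $y$. If $y_j>y_i$, then (12) shows that $i$ bids at least as much as $j$ under $y$. As $i$ also has the smaller coupon, $j$ cannot win. Hence $y_j\le y_i\le c_i+a/2$.

Finally, $y\ge c-(n-\frac12)a$ in every coordinate. Thus

$$Rev(y)=\operatorname{sec}(y)-y_j\ge\operatorname{sec}(c)-c_i-na. \qquad\square$$

Take $\Theta=W\times[0,1]$, with policies $g_{w,a}=\Pi_ah_w$ and scores $f_\theta=f^\gamma(g_\theta)$. By (ii), this class is closed under scaling. By (i), a $(\delta/2)$-cover for $w$ and a grid of mesh at most $\delta/(2n)$ for $a$ form a $\delta$-cover. Its size is at most $e^{H(\delta)}$, so Lemma 5.3 gives (A).

Define $\Psi c=\Pi_{2\delta_*}((1-\gamma)c)$. This map is 1-Lipschitz, and by (ii) it maps the class into itself. By (iii) and (7),

$$\|c-\tilde c\|_\infty\le\delta_*\quad\Longrightarrow\quad Rev(\Psi\tilde c)\ge Rev((1-\gamma)c)-2n\delta_*\ge f^\gamma(c)-3\gamma. \tag{13}$$

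Let $\mathcal M_\theta$ use the coupons $\Psi\Psi g_\theta$. Let $\Theta'$ parametrize the policies $\Psi\tilde g$, where $\tilde g$ ranges over the $\delta_*$-cover. If $\tilde g$ approximates $g_\theta$, then $\Psi\tilde g$ and $\Psi g_\theta$ are also within $\delta_*$. Applying (13) twice, together with (7), gives

$$f_\theta-3\gamma\le Rev(\Psi\tilde g)\le f^\gamma(\Psi\tilde g)\le Rev(\Psi\Psi g_\theta)+3\gamma.$$

This is (B).

### 5.4 Solution for the truthful case

A small change in the allocation rule stops the corrections from adding up.

Given $c\in[0,1]^n$ and a tolerance $a\in[0,2]$, ask the bidders for their values. Bidder $i$ *qualifies* if

$$v_i+c_i\ge\max_{j\ne i}(v_j+c_j)-a.$$

The qualified bidder with the smallest $c_i$ wins, with ties broken by index. She pays the infimum of her winning reports, and the others pay nothing.

If the winner raises her report, she remains qualified and no new rival qualifies. The allocation is therefore monotone, and with threshold payments the auction is truthful and individually rational [9]. If $i$ wins, the revenue is at least

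$$\varphi_a(c)=\operatorname{sec}(c)-a-c_i.$$

Note that $\varphi_0=Rev$.

**Lemma 5.5.** *Let $a,a'\in[0,2]$ satisfy $\min\{2,a+2\delta\}\le a'\le a+3\delta$. If $\|c-\tilde c\|_\infty\le\delta$, then $\varphi_{a'}(\tilde c)\ge\varphi_a(c)-5\delta$.*

*Proof.* The winner $i$ under $(c,a)$ qualifies under $(\tilde c,a')$. Indeed, differences of bids change by at most $2\delta$, and everyone qualifies when $a'=2$. So the new winner $j$ has $\tilde c_j\le\tilde c_i\le c_i+\delta$. The term $\operatorname{sec}$ falls by at most $\delta$, and the tolerance rises by at most $3\delta$. □

Take $\Theta=W\times[0,2]$, $\delta_*=\gamma$ and $f_{w,a}=\varphi_a(h_w)$. Let $\mathcal M_{w,a}$ be the auction above with $c=h_w(x)$ and tolerance $\min\{2,a+5\gamma\}$.

For $\theta=(w,a)$ and a scale $\delta$, define $\theta_\delta=(\tilde w,a')$ as follows. The vector $\tilde w$ approximates $w$ in the $\delta$-cover, and $a'$ is the least multiple of $\delta$ that is at least $\min\{2,a+2\delta\}$. There are at most $e^{H(\delta)}$ such parameters.

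By Lemma 5.5, the bounded function $f_{\theta_\delta}-f_\theta+5\delta$ is nonnegative on the list. Its average is at most $\operatorname{gap}(\theta)+5\delta$. Hence

$$P(f_{\theta_\delta}-f_\theta)^2=O(\delta+\operatorname{gap}(\theta)).$$

This gives (A), because $\delta\ge\gamma$.

For (B), take $\theta'=\theta_\gamma$. Apply Lemma 5.5 from $\theta$ to $\theta'$, and then from $\theta'$ to $(w,\min\{2,a+5\gamma\})$. We obtain

$$f_\theta-5\gamma\le f_{\theta'}\le r_\theta+5\gamma.$$

*Proof of the upper bounds in Theorem 2.1.* In all three cases $\sup_\theta\mathbb Ef_\theta\ge\mathrm{OPT}$. This follows from (7), from the fact that $\Pi_0$ is the identity, and from $\varphi_0=Rev$.

Choose $\gamma=\Theta(\varepsilon)$ small enough that the error in Lemma 5.2 is at most $\varepsilon$. In each case $1/\delta_*=O(\kappa/\varepsilon)$, so $Q/\gamma^2=O(B)$. Lemma 5.2 now gives the stated bound. □

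## 6 CONCLUSION

We determined the sample complexity of competing with bounded linear coupon policies, up to logarithmic factors. In high dimension, no change of loss or optimizer takes a linear learner below order Λ²/ε⁴. Nonlinear coupons improve on this only when the number of bidders is well below 1/ε. A tolerance in the allocation rule reduces the dependence on the number of bidders to logarithmic factors.

The ladder construction uses values that are correlated given the features. Whether the factor min{n, 1/ε} remains necessary for conditionally independent values is open.
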